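\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}

\title[The spectral norm under convex concentration]{Tail Bounds on the Spectral Norm of Random Matrices under Convex Concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dai, Su and Wang proved an upper tail bound for the spectral norm of a symmetric random matrix with independent centered sub-exponential entries. We show that neither independence nor exponential integrability is needed to locate the norm. Let $X=(b_{ij}\xi_{ij})$ be an $n\times n$ symmetric matrix, where $\xi$ is centered and every convex $1$-Lipschitz function of $\xi$ has mean absolute deviation at most one. We prove that $\E\|X\|\lesssim\max_i(\sum_jb_{ij}^2)^{1/2}+\max_{i,j}|b_{ij}|\log^{3/2}n$, together with a dimension-free version. Beyond this level, the tail of $\|X\|$ is bounded by the convex concentration function of $\xi$. The theorem of Dai, Su and Wang follows as a corollary. The proof replaces chaining by a deterministic estimate on the Hessian of a smoothed largest eigenvalue.
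\end{abstract}

\maketitle

\section{Introduction and Main Result}

A basic problem of nonasymptotic random matrix theory is to read off the size of the spectral norm from the sizes of the entries. Let $n\ge2$ and let $X$ be the $n\times n$ symmetric matrix with entries $X_{ij}=b_{ij}\xi_{ij}$. Here $b_{ij}=b_{ji}\ge0$ are deterministic and not all zero, and $\xi=(\xi_{ij})_{i\le j}$ is a centered random vector. Put
\[
\sigma=\max_i\Big(\sum_jb_{ij}^2\Big)^{1/2},\quad
\sigma_1=\max_{i,j}b_{ij},\quad
\sigma_2=\max_{i\ne j}b_{ij},\quad
b=\max_ib_{ii}\,\log n .
\]
We write $x\lesssim y$ if $x\le Cy$ for a universal constant $C$.

For independent entries the problem is well understood. In the standard Gaussian case, Bandeira and van Handel \cite{BvH} proved
\begin{equation}\label{eq:BvH}
\E\|X\|\lesssim\sigma+\sigma_1\sqrt{\log n}.
\end{equation}
Lata{\l}a, van Handel and Youssef \cite{LvHY} found two-sided dimension-free bounds, also for Weibull-type entries. For independent sub-exponential entries and $b_{ij}=\|X_{ij}\|_{\psi_1}$, where $\|Z\|_{\psi_1}=\inf\{K>0:\E e^{|Z|/K}\le2\}$, Dai, Su and Wang \cite[Theorem 1.1]{DSW} obtained by chaining
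\begin{equation}\label{eq:DSW}
\PP\big\{\|X\|\ge C(b+\sigma_2\sqrt n)+t\big\}\le C_0\exp\Big(-C_1\min\Big(\frac{t^2}{\sigma_1^2},\frac t{\sigma_1}\Big)\Big).
\end{equation}
Dai and Su \cite{DS} later gave matching upper and lower tail bounds for Weibull-type entries. Very recently Meller \cite{Meller}, extending Fang's argument for Rademacher entries, determined the moments of the norm up to constants for independent entries with regularly growing moments.

Less is known for dependent entries. If all linear functionals of $\xi$ are sub-Gaussian with a universal constant, then \eqref{eq:BvH} persists by the majorizing measure theorem \cite{TalBook}. There is no such principle for sub-exponential tails. To see this, let $X_{ij}=\eps_i\eps_j$ for $i\neq j$ and $X_{ii}=0$, with independent signs $\eps_i$. By hypercontractivity all normalized linear functionals of the entries have bounded $\psi_1$-norm, but $\|X\|=n-1$. The known results beyond the sub-Gaussian case use additional structure. Unconditional log-concave matrices are treated in \cite{ALLPT}, and matrices with independent log-concave rows in \cite{Strzelecka}. Under a Poincar\'e inequality, the matrix concentration inequalities of \cite{ABY,HT} give $\E\|X\|\lesssim\sigma\log n$.

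In this paper we assume only a weak form of Talagrand's convex concentration property. An integrable random vector $\xi$ in $\R^N$ \emph{satisfies} (C) if
\begin{equation}\tag{C}
\E\xi=0\quad\text{and}\quad\E|f(\xi)-\E f(\xi)|\le1\ \text{ for all convex $1$-Lipschitz } f:\R^N\to\R .
\end{equation}
Up to centering and scaling, this holds for independent uniformly bounded coordinates \cite{Tal95}, for uniformly bounded mixing processes as in \cite{Samson}, and under the Poincar\'e inequality or its convex version \cite{AS}. By the recent solution of the KLS conjecture (see \cite{BKL}), it holds for isotropic log-concave vectors. Condition (C) says nothing about nonconvex functions, involves no gradient inequality, and does not require finite variances. Define
\[
\alpha_\xi(t)=\sup\big\{\PP\{f(\xi)\ge\E f(\xi)+t\}:\ f\text{ convex and $1$-Lipschitz}\big\}.
\]

Concentration is normally used to pass from a bound on $\E\|X\|$ to a tail bound. Our main result says that it also yields the bound on $\E\|X\|$.

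\begin{theorem}\label{thm:main}
Suppose that $\xi$ satisfies \textup{(C)}, and let
\[
M=\sigma+(\sigma\sigma_2^2)^{1/3}\log n+b .
\]
Then $\E\|X\|\le CM$ and
\begin{equation}\label{eq:main}
\PP\big\{\|X\|\ge CM+\sqrt2\,\sigma_1t\big\}\le\alpha_\xi(t),\qquad t\ge0,
\end{equation}
where $C$ is a universal constant.
\end{theorem}

By Young's inequality and $\sigma\le\sigma_2\sqrt n+\max_ib_{ii}$,
\begin{equation}\label{eq:M}
M\lesssim\sigma+\sigma_2\log^{3/2}n+b\lesssim\sigma_2\sqrt n+b .
\end{equation}
So, up to a constant, the level $M$ never exceeds the level in \eqref{eq:DSW}, and it is much smaller for sparse patterns. By Jensen's inequality applied to a row, $\E\|X\|\ge\sigma\min_{i,j}\E|\xi_{ij}|$. Hence the expectation bound is sharp whenever $\sigma\ge\sigma_1\log^{3/2}n$ and the numbers $\E|\xi_{ij}|$ are bounded below by a constant.

\begin{corollary}\label{cor:main}
\textup{(i)} Let $\alpha>0$. Suppose that $\xi$ is centered and that $\PP\{|f(\xi)-\E f(\xi)|\ge t\}\le2e^{-t^\alpha}$ for all $t\ge0$ and all convex $1$-Lipschitz $f$. Then
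\[
\PP\{\|X\|\ge C(\alpha)M+\sqrt2\,\sigma_1t\}\le2e^{-t^\alpha},\qquad t\ge0 .
\]
\textup{(ii)} If $(X_{ij})_{i\le j}$ are independent and centered and $b_{ij}=\|X_{ij}\|_{\psi_1}<\infty$, then
\[
\PP\{\|X\|\ge CM+t\}\le3e^{-t/(6\sigma_1)},\qquad t\ge0 .
\]
\end{corollary}

Part (ii) contains \eqref{eq:DSW}. For $b_{ij}\equiv1$, part (i) places the norm at $O(\sqrt n)$ for every $\alpha>0$, whereas a net argument gives $n^{1/\alpha}$. This includes the range $0<\alpha<1$, which the chaining of \cite{DSW} does not reach. We stress that the gain over \cite{LvHY,DS,Meller} lies in the hypothesis. For independent entries and very sparse patterns those papers give better logarithmic terms; see Section~\ref{sec:disc}.

The proof has two parts. The probabilistic part shows that, under (C), a convex Lipschitz function whose Hessian has small Hilbert--Schmidt norm has a nearly deterministic gradient. We apply this at all scales to infimal convolutions of a given convex function. The use of infimal convolutions in concentration theory goes back to \cite{Maurey,BGL}. A direct summation over the scales loses a logarithmic factor in front of $\sigma$. The deterministic part avoids this loss. It provides a smoothing of $\lambda_{\max}$ whose Hessian is controlled, up to a term of small trace, by a \emph{linear} function of its gradient. This smoothing is an entropic version of Lehner's variational formula \cite{Lehner}, which is also used in \cite{BBvH}. Similar barrier functions are familiar from spectral sparsification \cite{BSS} and matrix discrepancy.

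Section 2 collects elementary lemmas. Section 3 contains the probabilistic part and a first application to arbitrary norms. Theorem~\ref{thm:main} and Corollary~\ref{cor:main} are proved in Section 4. Section 5 gives the dimension-free bound and discusses what remains open.

\section{Basic Lemmas}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm, $\preceq$ for the positive semidefinite order and $\circ$ for the entrywise product. The diagonal part of a matrix $A$ is $\diag A$. The letter $g$ denotes a standard Gaussian vector independent of $\xi$. We use the Gaussian Poincar\'e inequality $\operatorname{Var}f(g)\le\E|\nabla f(g)|^2$. Note that (C) is preserved by linear contractions.

\begin{lemma}\label{lem:basic}
Suppose that $\xi$ satisfies \textup{(C)}, and let $f,f_1,\dots,f_m$ be convex and $1$-Lipschitz.
\begin{enumerate}
\item[(i)] $\E\max_{i\le m}f_i(\xi)\le\max_{i\le m}\E f_i(\xi)+\lceil\log_2m\rceil$.
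\item[(ii)] $\E|T\xi|\le2\|T\|_{\HS}$ for every matrix $T$.
\item[(iii)] $\E|f(\xi+Kg)-\E f(\xi+Kg)|\le K+1$ for every $K>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\E(f_i-\E f_i)_+\le1/2$, we have $\E\max(f_1,f_2)\le\max(\E f_1,\E f_2)+1$. The maximum is again convex and $1$-Lipschitz, so (i) follows by iteration. For (ii), write $\E|T\xi|=\sqrt{\pi/2}\,\E|\langle T^{\mathsf T}g,\xi\rangle|\le\sqrt{\pi/2}\,\E|T^{\mathsf T}g|$. For (iii), apply the Gaussian Poincar\'e inequality conditionally on $\xi$, and apply (C) to $x\mapsto\E f(x+Kg)$.
\end{proof}

For a matrix $Q$, let $\omega_r(Q)$ be its Hilbert--Schmidt distance from the matrices of rank at most $r$. Directly from the definition,
\begin{equation}\label{eq:omega}
\omega_{r+r'}(Q+Q')\le\omega_r(Q)+\omega_{r'}(Q'),\qquad\omega_r(J^{\mathsf T}QJ)\le\|J\|^2\omega_r(Q).
\end{equation}
If $Q\succeq0$ has eigenvalues $q_1\ge q_2\ge\cdots$, then $\omega_r(Q)^2=\sum_{i>r}q_i^2$. In particular $0\preceq Q\preceq Q'$ implies $\omega_r(Q)\le\omega_r(Q')$. The following inequalities are classical and are usually attributed to Stechkin.

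\begin{lemma}\label{lem:stechkin}
If $Q\succeq0$, then $\sqrt r\,\omega_r(Q)\le\Tr Q$ for $r\ge1$, and
\[
\sum_{m\ge0}2^m\omega_{4^m}(Q)\le5\Tr Q .
\]
\end{lemma}

\begin{proof}
First, $\omega_r(Q)^2\le q_r\Tr Q\le(\Tr Q)^2/r$. Next, grouping the indices into the intervals $(4^l,4^{l+1}]$ gives $\omega_{4^m}(Q)\le\sqrt3\sum_{l\ge m}2^lq_{4^l}$. So the series is at most $2\sqrt3\sum_l4^lq_{4^l}\le2\sqrt3\cdot\frac43\Tr Q$.
\end{proof}

Next we enlarge the pattern so that it dominates its own square.

\begin{lemma}\label{lem:profile}
There are numbers $c_{ij}=c_{ji}\ge b_{ij}$ such that, for all $i,j$,
\[
c_{ij}^2\le2\sigma_1^2,\qquad\sum_kc_{ik}^2\le2\sigma^2,\qquad\sum_kc_{ik}^2c_{jk}^2\le7\sigma^2c_{ij}^2 .
\]
\end{lemma}

\begin{proof}
Let $P=(b_{ij}^2/\sigma^2)$ and $c_{ij}^2=\sigma^2\sum_{m\ge1}m^{-2}(P^m)_{ij}$. Each $P^m$ has row sums at most $1$ and entries at most $\sigma_1^2/\sigma^2$. This gives the first two bounds. The third follows from
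\[
\sum_{l=1}^{m-1}\frac1{l^2(m-l)^2}=\frac1{m^2}\sum_{l=1}^{m-1}\Big(\frac1l+\frac1{m-l}\Big)^2\le\frac{4}{m^2}\cdot\frac{\pi^2}6\le\frac7{m^2}.\qedhere
\]
\end{proof}

Let $D_k$ be the diagonal matrix with entries $c_{1k},\dots,c_{nk}$. For a symmetric $n\times n$ matrix $\rho$ define the block diagonal matrix $B(\rho)=\bigoplus_{k\le n}D_k\rho D_k$. By Lemma~\ref{lem:profile},
\begin{equation}\label{eq:B}
\|B(\rho)\|_{\HS}^2\le7\sigma^2\sum_{i,j}c_{ij}^2\rho_{ij}^2,\qquad\text{and}\qquad\Tr B(\rho)\le2\sigma^2\Tr\rho\ \text{ if }\rho\succeq0 .
\end{equation}

\begin{lemma}\label{lem:gram}
Let $\rho,G\succeq0$, and let $\Gamma$ be the Gram matrix of the $n^2$ vectors $v_{ik}=c_{ik}\,\rho^{1/2}e_i\otimes G^{1/2}e_k$. Then for every $r$,
\[
\omega_r(\Gamma)\le\|G\circ G\|^{1/2}\,\omega_r(B(\rho)).
\]
\end{lemma}

\begin{proof}
Put $u_k=G^{1/2}e_k$ and $M_k=\rho^{1/2}D_k^2\rho^{1/2}$. The matrix $\Gamma$ has the same eigenvalues as $\sum_{i,k}v_{ik}v_{ik}^{\mathsf T}=\sum_kM_k\otimes u_ku_k^{\mathsf T}$, and $B(\rho)$ has the same eigenvalues as $\bigoplus_kM_k$. Splitting off the $r$ largest eigenvalues of $\bigoplus_kM_k$, we get $M_k=F_k+E_k$ with $\sum_k\operatorname{rank}F_k\le r$ and $\sum_k\|E_k\|_{\HS}^2=\omega_r(B(\rho))^2$. The matrix $\sum_kF_k\otimes u_ku_k^{\mathsf T}$ has rank at most $r$, while
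\[
\Big\|\sum_kE_k\otimes u_ku_k^{\mathsf T}\Big\|_{\HS}^2=\sum_{k,l}G_{kl}^2\Tr(E_kE_l)\le\|G\circ G\|\sum_k\|E_k\|_{\HS}^2 .\qedhere
\]
\end{proof}

\section{Convex Functions with Small Hessian}

In this section $\xi$ is any random vector in $\R^N$ satisfying (C). We first pass from concentration of values to concentration of gradients, by applying (C) to random translates of a function.

\begin{lemma}\label{lem:grad}
Let $f$ be convex, $1$-Lipschitz and of class $C^2$, with $\|\nabla^2f\|_{\HS}\le\kappa$ everywhere. If $K>0$ and $y=\xi+Kg$, then
\[
\E|\nabla f(y)-\E\nabla f(y)|\le\frac3K+4K\kappa .
\]
\end{lemma}

\begin{proof}
Let $\bar f(x)=\E f(x+Kg)$ and $p(x)=\E\nabla f(x+Kg)$. By the Gaussian Poincar\'e inequality,
\begin{equation}\label{eq:gp}
\E|\nabla f(x+Kg)-p(x)|^2\le K^2\kappa^2 .
\end{equation}
The remainder $R(x,g)=f(x+Kg)-\bar f(x)-K\langle p(x),g\rangle$ has mean zero in $g$, and its gradient in $g$ is $K(\nabla f(x+Kg)-p(x))$. The same inequality and \eqref{eq:gp} give $\E|R(x,g)|\le K^2\kappa$. Writing $\E_\xi$ for integration in $\xi$ alone, we have
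\begin{align*}
K\langle p(\xi)-\E p(\xi),g\rangle={}&\big[f(\xi+Kg)-\E_\xi f(\xi+Kg)\big]-\big[\bar f(\xi)-\E\bar f(\xi)\big]\\
&-\big[R(\xi,g)-\E_\xi R(\xi,g)\big].
\end{align*}
By (C), each of the first two brackets has $L^1$-norm at most $1$. Therefore
\[
K\sqrt{2/\pi}\;\E|p(\xi)-\E p(\xi)|\le2+2K^2\kappa .
\]
Together with \eqref{eq:gp}, this proves the lemma.
\end{proof}

From now on $\eps=10^{-5}$.

\begin{theorem}\label{thm:abstract}
Let $\psi:\R^N\to\R$ be convex, Lipschitz, bounded below and of class $C^2$. Suppose that there are numbers $\tau_m\ge0$ with
\begin{equation}\label{eq:hyp}
\omega_{4^{m+1}}\big(\nabla^2\psi(x)\big)\le\eps|\nabla\psi(x)|+\tau_m\qquad(x\in\R^N,\ m=0,1,\dots).
\end{equation}
If $\xi$ satisfies \textup{(C)} and $\E\nabla\psi(\xi)=0$, then
\[
\E\psi(\xi)\le\psi(0)+C\Big(\Lip\psi+\sum_{m\ge0}2^m\tau_m\Big).
\]
\end{theorem}

\begin{proof}
Replacing $\tau_m$ by $\tau_m+\delta4^{-m}$ and letting $\delta\downarrow0$ at the end, we may assume $\tau_m>0$. Put
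\[
y=\xi+100g,\qquad s_m=2^{m+1}/\eps,\qquad U_\lambda=\{\psi\le\lambda\}.
\]
Call a level $\lambda$ \emph{$m$-admissible} if $U_\lambda\ne\emptyset$ and $\E\dist(y+a,U_\lambda)\le2s_m$ for some $a\in\R^N$. We claim:
\begin{equation}\label{eq:step}
\text{if $\lambda$ is $(m+1)$-admissible, then $\lambda+5s_m\tau_m/\eps$ is $m$-admissible.}
\end{equation}

To prove this, let $s=s_m$, $\mu=\tau_m/\eps$ and $h(u)=\sqrt{s^2+|u|^2}$, so that $0\prec\nabla^2h\preceq I/s$. Define
\[
f(x)=\min_{z\in\R^N}\big\{\psi(z)/\mu+h(x-z)\big\}.
\]
This function is convex, $1$-Lipschitz and bounded below. The minimizer $z=z(x)$ exists and is unique, and it is $C^1$ in $x$ by the implicit function theorem. Hence $f$ is $C^2$, with
\[
\nabla f(x)=\nabla h(x-z)=\nabla\psi(z)/\mu .
\]
Using $z$ and $z+u$ as trial points for $f(x+u)$ gives $\nabla^2f(x)\preceq I/s$ and $\nabla^2f(x)\preceq\nabla^2\psi(z)/\mu$. We use the first bound for the $4^{m+1}$ largest eigenvalues and the second for the others. By \eqref{eq:hyp},
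\begin{equation}\label{eq:smallHess}
\|\nabla^2f(x)\|_{\HS}\le\frac{2^{m+1}}s+\eps|\nabla f(x)|+\frac{\tau_m}\mu\le3\eps .
\end{equation}

Let $a_0$ be such that $\E\dist(y+a_0,U_\lambda)\le4s$. Since $f\le\lambda/\mu+s+\dist(\cdot,U_\lambda)$, we have $\E f(y+a_0)\le\lambda/\mu+5s$. Choose $a$ minimizing $\E f(y+a)+|a-a_0|/20$. Then
\[
\E f(y+a)\le\lambda/\mu+5s,\qquad|\E\nabla f(y+a)|\le1/20 .
\]
By Lemma~\ref{lem:grad} and \eqref{eq:smallHess},
\[
\E|\nabla f(y+a)|\le0.05+0.03+0.012<0.1 .
\]
If $|x-z(x)|>s$, then $|\nabla f(x)|>1/\sqrt2$. Thus $z=z(y+a)$ satisfies $|y+a-z|\le s$ with probability at least $3/4$. By Lemma~\ref{lem:basic}(iii) and $s\ge404$, also with probability at least $3/4$,
\[
\psi(z)/\mu\le f(y+a)-s\le\E f(y+a)\le\lambda/\mu+5s .
\]
So $U_{\lambda+5s\mu}$ lies within distance $s$ of $y+a$ with probability at least $1/2$. The distance to this set is a convex $1$-Lipschitz function. By Lemma~\ref{lem:basic}(iii) again, its expectation is at most $s+202\le2s$. This proves \eqref{eq:step}.

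The level $\psi(0)$ is $m$-admissible as soon as $2s_m\ge\E|y|$. By \eqref{eq:step}, some level $\lambda\le\psi(0)+10\eps^{-2}\sum_m2^m\tau_m$ is $0$-admissible. Let $a$ be a corresponding shift. Since $\E\nabla\psi(\xi)=0$, convexity gives
\[
\E\psi(\xi)\le\E\psi(\xi+a)\le\E\psi(y+a)\le\lambda+2s_0\Lip\psi .\qedhere
\]
\end{proof}

As a first application we obtain a comparison with the Gaussian case. Eldan and Lehec \cite{EL} proved an inequality of this type for isotropic log-concave vectors, with a further factor expressed through thin-shell constants.

\begin{corollary}\label{cor:norm}
If $\xi$ satisfies \textup{(C)}, then $\E\,q(\xi)\lesssim\sqrt{\log(2N)}\;\E\,q(g)$ for every seminorm $q$ on $\R^N$.
\end{corollary}

\begin{proof}
Let $w=\E q(g)$, so that $\Lip q\le2w$. Let $\theta=\sqrt{\log(2N)}$ and $\varphi(x)=\E q(x+\theta g)$. Gaussian integration by parts gives
\[
\Tr\nabla^2\varphi(x)=\theta^{-1}\E\langle g,\nabla q(x+\theta g)\rangle\le w/\theta .
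\]
The vector $\E\nabla\varphi(\xi)$ lies in the dual unit ball of $q$, and $\varphi\ge q$. So $\psi(x)=\varphi(x)-\langle\E\nabla\varphi(\xi),x\rangle$ is nonnegative. By Lemma~\ref{lem:stechkin}, it satisfies \eqref{eq:hyp} with $\tau_m=2^{-m}w/\theta$ for $4^m<N$ and $\tau_m=0$ otherwise. Hence $\E q(\xi)\le\E\psi(\xi)\lesssim\theta w+w+w\theta^{-1}\log(2N)$.
\end{proof}

\section{Symmetric Random Matrices}

For $b_{ij}\equiv1$, Corollary~\ref{cor:norm} gives only $\sqrt{n\log n}$. To remove the logarithm we must use the term $\eps|\nabla\psi|$ in \eqref{eq:hyp}.

Fix $L,\eta>0$. For symmetric $n\times n$ matrices put
\[
F(A)=\eta\log\Tr e^{A/\eta},\qquad\mathcal R(A)=L^2\diag A+\eta^2A ,
\]
and define
\[
\Phi(A)=\inf_{Y\succ0}F\big(A+Y+\mathcal R(Y^{-1})\big).
\]
A \emph{density matrix} is a positive semidefinite matrix of trace one.

\begin{lemma}\label{lem:Phi}
The function $\Phi$ is smooth and convex, $\Phi\ge\lambda_{\max}$, and $\Phi(0)\le\eta\log n+2(L+\eta)$. At every $A$, the gradient $\rho=\nabla\Phi(A)$ is a density matrix, and there is $G\succ0$ such that
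\begin{equation}\label{eq:G}
\|G\circ G\|\le L^{-2},\qquad\sum_k\rho_{kk}|Ge_k|^4\le\frac1{\eta L^3},
\end{equation}
and, for all symmetric $H$,
\begin{equation}\label{eq:Hess}
\nabla^2\Phi(A)[H,H]\le4\Tr(\rho HGH)+\frac{2L^4}\eta\sum_k\rho_{kk}\langle Ge_k,HGe_k\rangle^2 .
\end{equation}
\end{lemma}

\begin{proof}
The function $F$ is smooth, convex and monotone for $\preceq$, and $F\ge\lambda_{\max}$. Its gradient at a point $S$ is the positive definite density matrix $\rho=e^{S/\eta}/\Tr e^{S/\eta}$, and
\begin{equation}\label{eq:F}
\nabla^2F(S)[U,U]=\frac1\eta\Big(\int_0^1\Tr(\rho^sU\rho^{1-s}U)\,ds-(\Tr\rho U)^2\Big)\le\frac1\eta\Tr(\rho U^2).
\end{equation}
The last step is the arithmetic-geometric mean inequality in an eigenbasis of $\rho$.

The map $\mathcal R$ is self-adjoint and preserves $\preceq$, and $Y\mapsto Y^{-1}$ is operator convex. So the function being minimized is jointly convex in $(A,Y)$, and $\Phi$ is convex. That function is at least $\lambda_{\max}(A+Y+\eta^2Y^{-1})$. Hence $\Phi\ge\lambda_{\max}$ and the infimum is attained. With $G=Y^{-1}$, its second derivative in $Y$ in a direction $W\ne0$ is at least $2\Tr(\mathcal R(\rho)GWGWG)>0$. Thus the minimizer is unique and smooth in $A$. The bound on $\Phi(0)$ follows by taking $Y=(L^2+\eta^2)^{1/2}I$.

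Now let $Y$ be the minimizer, $G=Y^{-1}$ and $\rho=\nabla F(A+Y+\mathcal R(G))$. Then $\nabla\Phi(A)=\rho$, and stationarity in $Y$ reads
\begin{equation}\label{eq:stat}
\rho=G\mathcal R(\rho)G=L^2G(\diag\rho)G+\eta^2G\rho G .
\end{equation}
We draw three consequences.

First, the diagonal entries give $L^2\sum_lG_{kl}^2\rho_{ll}\le\rho_{kk}$. All $\rho_{kk}$ are positive, so Schur's test yields $\|G\circ G\|\le L^{-2}$. In particular $G_{kk}\le1/L$.

Second, $\eta^2G\rho G\preceq\rho$. Testing this on a top eigenvector of $G$ gives $\|G\|\le1/\eta$. Consequently $|Ge_k|^2\le\|G\|G_{kk}\le1/(\eta L)$.

Third, taking the trace gives $L^2\sum_k\rho_{kk}|Ge_k|^2\le1$. This completes the proof of \eqref{eq:G}.

For the Hessian, take $Y-sH$ as a trial point for $A+sH$. For small $|s|$,
\[
\Phi(A+sH)\le F\big(A+Y+\mathcal R((Y-sH)^{-1})\big),
\]
with equality at $s=0$. Comparing second derivatives and using \eqref{eq:F},
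\[
\nabla^2\Phi(A)[H,H]\le2\Tr\big(\rho\,\mathcal R(GHGHG)\big)+\eta^{-1}\Tr\big(\rho\,\mathcal R(GHG)^2\big).
\]
By \eqref{eq:stat}, the first term equals $2\Tr(\rho HGH)$. The second is at most
\[
\frac{2L^4}\eta\sum_k\rho_{kk}\langle Ge_k,HGe_k\rangle^2+2\eta^3\Tr(G\rho G\,HG^2H).
\]
Since $\eta^2G\rho G\preceq\rho$ and $\eta G^2\preceq G$, the last summand is at most $2\Tr(\rho HGH)$.
\end{proof}

\begin{proposition}\label{prop:mean}
If $\xi$ satisfies \textup{(C)}, then $\E\|X\|\lesssim\sigma+(\sigma\sigma_1^2)^{1/3}\log n$.
\end{proposition}

\begin{proof}
Let $N=n(n+1)/2$ and take $c_{ij}$ from Lemma~\ref{lem:profile}. For $x\in\R^N$ let $A(x)$ be the symmetric matrix with entries $c_{ij}x_{ij}$, $i\le j$. Multiplying $\xi_{ij}$ by $b_{ij}/c_{ij}\le1$ (read as $0$ if $c_{ij}=0$) preserves (C). So we may assume that $X=A(\xi)$, where $\sigma$ and $\sigma_1$ still refer to $(b_{ij})$. The adjoint $A^*$ of the linear map $x\mapsto A(x)$ satisfies, for symmetric $S$,
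\begin{equation}\label{eq:adj}
\sum_{i,j}c_{ij}^2S_{ij}^2\le|A^*(S)|^2\le2\sum_{i,j}c_{ij}^2S_{ij}^2\le4\sigma_1^2\|S\|_{\HS}^2 .
\end{equation}

Choose $L=24\sigma/\eps$ and $\eta=(\sigma\sigma_1^2)^{1/3}$. Put
\[
\rho_0=\E\nabla\Phi(X),\qquad\psi(x)=\Phi(A(x))-\Tr(\rho_0A(x)).
\]
Since $\rho_0$ is a density matrix and $\Phi\ge\lambda_{\max}$, we have $\psi\ge0$. Fix $x$, and let $\rho$ and $G$ be given by Lemma~\ref{lem:Phi} at $A(x)$. Then $\nabla\psi(x)=A^*(\rho-\rho_0)$. Hence $\E\nabla\psi(\xi)=0$ and $\Lip\psi\le4\sigma_1$. Moreover, by \eqref{eq:B} and \eqref{eq:adj},
\begin{equation}\label{eq:linear}
\|B(\rho)-B(\rho_0)\|_{\HS}\le3\sigma|\nabla\psi(x)| .
\end{equation}

We now verify \eqref{eq:hyp}. By \eqref{eq:Hess} with $H=A(u)$, we have $\nabla^2\psi(x)\preceq4Q+Q'$, where
\[
\langle u,Qu\rangle=\|\rho^{1/2}A(u)G^{1/2}\|_{\HS}^2,\qquad
\langle u,Q'u\rangle=\frac{2L^4}\eta\sum_k\rho_{kk}\langle Ge_k,A(u)Ge_k\rangle^2 .
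\]
Let $J$ extend $u=(u_{ij})_{i\le j}$ to a symmetric array, so that $\|J\|^2\le2$. Then $Q=J^{\mathsf T}\Gamma J$ with $\Gamma$ as in Lemma~\ref{lem:gram}. That lemma, together with \eqref{eq:omega}, \eqref{eq:G} and \eqref{eq:linear}, gives
\[
\omega_{4^m}(4Q)\le\frac8L\,\omega_{4^m}(B(\rho))\le\frac8L\,\omega_{4^m}(B(\rho_0))+\eps|\nabla\psi(x)| .
\]
By \eqref{eq:adj} and \eqref{eq:G},
\[
\Tr Q'=\frac{2L^4}\eta\sum_k\rho_{kk}\big|A^*(Ge_ke_k^{\mathsf T}G)\big|^2\le\frac{8\sigma_1^2L}{\eta^2}=\frac{192}\eps\,\eta .
\]
By \eqref{eq:omega} and Lemma~\ref{lem:stechkin}, \eqref{eq:hyp} therefore holds with
\[
\tau_m=\frac8L\,\omega_{4^m}(B(\rho_0))+\frac{192}\eps\,\eta\,2^{-m}\,\mathbf 1_{\{4^m<N\}} .
\]
These numbers do not depend on $x$. By Lemma~\ref{lem:stechkin} and \eqref{eq:B},
\[
\sum_m2^m\tau_m\lesssim\frac{\sigma^2}L+\eta\log n\lesssim\sigma+\eta\log n .
\]
Since $\E X=0$, Theorem~\ref{thm:abstract} yields
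\[
\E\lambda_{\max}(X)\le\E\psi(\xi)\le\Phi(0)+C(\sigma+\eta\log n)\lesssim\sigma+\eta\log n .
\]
The same bound holds for $-X$. Both $\lambda_{\max}(\pm X)$ are convex $2\sigma_1$-Lipschitz functions of $\xi$, so Lemma~\ref{lem:basic}(i) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Proposition~\ref{prop:mean} to the off-diagonal part of $X$. For the diagonal part, $\E|\xi_{ii}|\le1$ and Lemma~\ref{lem:basic}(i) give $\E\max_i|X_{ii}|\lesssim b$. Thus $\E\|X\|\le CM$. Since $\|X\|$ is a convex $\sqrt2\sigma_1$-Lipschitz function of $\xi$, \eqref{eq:main} follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
(i) The vector $\xi/c(\alpha)$ satisfies (C), where $c(\alpha)=\int_0^\infty2e^{-t^\alpha}dt$. So $\E\|X\|\le C(\alpha)M$, and it remains to apply the hypothesis to $\|X\|$.

(ii) Let $\xi_{ij}=X_{ij}/b_{ij}$, with $\xi_{ij}=0$ if $b_{ij}=0$. Then $\E e^{|\xi_{ij}|}\le2$, and $\E e^{-|\xi_{ij}|}\ge1/2$ by Jensen's inequality. Let $\zeta_{ij}$ be the sum of $\xi_{ij}$ and an independent variable with density $\frac12e^{-|x|}$. Its density $\frac12\E e^{-|x-\xi_{ij}|}$ lies between $\frac14e^{-|x|}$ and $e^{-|x|}$.

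We use standard facts about the Poincar\'e inequality; see \cite{BL,Ledoux}. The law $\frac12e^{-|x|}dx$ has Poincar\'e constant $4$. By the density bounds and tensorization, $\zeta=(\zeta_{ij})_{i\le j}$ has Poincar\'e constant at most $16$. So $\zeta/4$ satisfies (C), and $\E e^{f(\zeta/4)-\E f(\zeta/4)}\le3$ for every $1$-Lipschitz $f$.

Let $X'=(b_{ij}\zeta_{ij})$. Theorem~\ref{thm:main} gives $\E\|X'\|\le CM$, and $\|X'\|$ is a $6\sigma_1$-Lipschitz function of $\zeta/4$. As $X=\E[X'\mid X]$,
\[
\E e^{\|X\|/(6\sigma_1)}\le\E e^{\|X'\|/(6\sigma_1)}\le3e^{CM/(6\sigma_1)} .
\]
Markov's inequality concludes the proof.
\end{proof}

\begin{remark}
The key step is \eqref{eq:linear}. It allows the main part of the Hessian at every point to be compared with the single matrix $B(\rho_0)$. The contributions of the different scales then add up to one trace, instead of one trace for each scale.
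\end{remark}

\section{Extensions and Discussion}

\subsection{A dimension-free bound}

Let $b_1^*\ge\dots\ge b_n^*$ be the nonincreasing rearrangement of the numbers $\max_jb_{ij}$, $i\le n$.

\begin{theorem}\label{thm:dimfree}
If $\xi$ satisfies \textup{(C)}, then
\[
\E\|X\|\lesssim\Lambda:=\sigma+\max_ib_i^*\log^{3/2}(i+1).
\]
Consequently \eqref{eq:main} also holds with $\Lambda$ in place of $M$.
\end{theorem}

\begin{proof}
We use the decomposition into a block tridiagonal part and a remainder introduced in \cite{LvHY}. Permute the indices so that $\max_jb_{ij}=b_i^*$. Let $N_k=2^{6^k}$, $V_0=\{1\}$ and
\[
V_{k+1}=V_k\cup\{i:i\le N_k\}\cup\{i:b_{ij}>\sigma N_k^{-2}\text{ for some }j\in V_k\}.
\]
Each $j$ contributes at most $N_k^4$ indices to the last set, so $V_k$ has at most $N_k$ elements by induction. Put $I_0=V_0$ and $I_k=V_k\setminus V_{k-1}$. Let $X^{(k)}$ be the part of $X$ on $(I_k\times I_k)\cup(I_k\times I_{k+1})\cup(I_{k+1}\times I_k)$, and $Z_k$ the part on $I_{k+2}\times V_k$. With $Z=\sum_kZ_k$,
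\[
X=\sum_kX^{(k)}+Z+Z^{\mathsf T}.
\]

The matrix $X^{(k)}$ involves at most $N_{k+1}$ indices. For $k\ge2$ all of them exceed $N_{k-2}$. So, for every $k$, its weights are at most $C\Lambda6^{-3k/2}$. By Proposition~\ref{prop:mean}, $\E\|X^{(k)}\|\lesssim\Lambda$. By (C), the mean absolute deviation of $\|X^{(k)}\|$ is at most $C\Lambda6^{-3k/2}$, which is summable in $k$. Hence $\E\max_k\|X^{(k)}\|\lesssim\Lambda$. The sums over even and over odd $k$ are block diagonal, so $\E\|\sum_kX^{(k)}\|\lesssim\Lambda$.

The weights of $Z_k$ are at most $\sigma N_k^{-2}$. Define
\[
q_k(u)=2\Big(\sum_{i\in I_{k+2},\,j\in V_k}b_{ij}^2u_j^2\Big)^{1/2},\qquad\delta_k=\sup_{|u|\le1}\big(|Z_ku|-q_k(u)\big)\ge0 .
\]
For $|u|\le1$, the quantity $|Z_ku|-q_k(u)$ is a convex $\sigma N_k^{-2}$-Lipschitz function of $\xi$. By Lemma~\ref{lem:basic}(ii) its mean is nonpositive, and $\E\|Z_k\|_{\HS}\le2\sigma N_k^{1/2}$. The unit ball of $\R^{V_k}$ has a $1/N_k$-net with at most $(3N_k)^{N_k}$ points. Lemma~\ref{lem:basic}(i) gives
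\[
\E\delta_k\lesssim\sigma N_k^{-2}\cdot N_k\log(3N_k)+N_k^{-1}\big(\E\|Z_k\|_{\HS}+\sigma\big)\lesssim\sigma N_k^{-1/2}.
\]
The vectors $Z_ku$ have disjoint supports and $\sum_kq_k(u)^2\le4\sigma^2|u|^2$. Therefore $\|Z\|\le2\sigma+\sum_k\delta_k$, and $\E\|Z\|\lesssim\sigma$.
\end{proof}

\subsection{Discussion}\label{sec:disc}

Diagonal matrices with independent symmetric exponential entries show that a term $\sigma_1\log n$ cannot be avoided. The best conceivable bound in terms of $\sigma$, $\sigma_1$ and $n$ is therefore
\begin{equation}\label{eq:conj}
\E\|X\|\lesssim\sigma+\sigma_1\log n .
\end{equation}
For independent sub-exponential entries this follows from \cite{LvHY}. We have not proved \eqref{eq:conj} under (C) for all patterns. Our results give the following.

\begin{enumerate}
\item[(a)] If $\sigma\ge\sigma_1\log^{3/2}n$, then \eqref{eq:conj} holds by Proposition~\ref{prop:mean}.
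\item[(b)] Corollary~\ref{cor:norm} and \eqref{eq:BvH} give $\E\|X\|\lesssim\sigma\sqrt{\log n}+\sigma_1\log n$. So \eqref{eq:conj} holds if $\sigma\le\sigma_1\sqrt{\log n}$.
\item[(c)] For every pattern, \eqref{eq:conj} holds up to a factor $\log^{1/3}n$, by Proposition~\ref{prop:mean} and $(\sigma\sigma_1^2\log^2n)^{1/3}\le\sigma+\sigma_1\log n$.
\item[(d)] For band matrices, $b_{ij}=\mathbf 1_{\{|i-j|\le W\}}$ with $1\le W\le n$, \eqref{eq:conj} holds for every $W$. Indeed, $X$ is a sum of two block diagonal matrices with blocks of size at most $2W$. Each block has expected norm $O(\sqrt W)$ by Theorem~\ref{thm:main}, and Lemma~\ref{lem:basic}(i) gives $\E\|X\|\lesssim\sqrt W+\log n$.
\end{enumerate}

The exponent $3/2$ comes only from the estimate $\Tr Q'\lesssim\sigma_1^2L/\eta^2$ in the proof of Proposition~\ref{prop:mean}. A smoothing of $\lambda_{\max}$ with the same properties, but with $\Tr Q'\lesssim\sigma_1^2/\eta$, would give \eqref{eq:conj} in general. We do not know whether one exists.

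\end{document}
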